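# THE NUMBER OF MOMENTS NEEDED FOR OPTIMAL CROSS VALIDATION IN KERNEL REGRESSION UNDER HÖLDER CONDITIONS

Claude

*Autonomous unpublished manuscript*

Härdle and Marron (1985) proved that the cross-validated bandwidth of a kernel regression estimator is asymptotically optimal when all conditional moments are bounded, and remarked that finitely many would do. We find the number, for compactly supported kernels and nondegenerate noise. Let the regression function and the design density be Hölder of order $\alpha$, and the kernel of order $\xi$. A bounded conditional moment of order $p>2$ guarantees optimality for all such models and all of their bandwidth ranges if and only if $p\ge 2+1/(\alpha+\xi)$. For the Epanechnikov kernel the threshold is $2+1/(\alpha+2)$. A trimmed form of cross validation is optimal for every $p>2$.

## 1. Introduction

Suppose that $(X_1,Y_1),(X_2,Y_2),\dots$ are independent copies of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$, where $X$ has density $f$. Put
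$$m(x)=E[Y\mid X=x],\qquad \varepsilon=Y-m(X),\qquad \sigma^2(x)=E[\varepsilon^2\mid X=x].$$
With $K_h(u)=h^{-d}K(u/h)$, the Nadaraya–Watson estimator of $m$ is
$$\hat m_h(x)=\sum_{i=1}^nK_h(x-X_i)Y_i\Big/\sum_{i=1}^nK_h(x-X_i).$$
Let $\hat m_{h,j}$ be the same estimator computed without observation $j$. Fix a bounded weight function $w\ge0$ with compact support $S$. Cross validation takes a minimizer $\hat h$, over an interval $H_n$, of
$$CV(h)=n^{-1}\sum_{j=1}^nQ_j(h),\qquad Q_j(h)=[Y_j-\hat m_{h,j}(X_j)]^2w(X_j).$$

Writing $\|g\|^2=\int g^2wf$, we measure accuracy by
$$d_A(h)=n^{-1}\sum_{j=1}^n[\hat m_h(X_j)-m(X_j)]^2w(X_j),$$
$$d_I(h)=\|\hat m_h-m\|^2,\qquad d_C(h)=E[d_I(h)\mid X_1,\dots,X_n].$$
The symbol $d_\bullet$ stands for any of these three. A rule $\hat h$ is *asymptotically optimal*, in the sense of Shibata (1981), if $d_\bullet(\hat h)/\inf_{H_n}d_\bullet(h)\to1$ almost surely.

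Härdle and Marron (1985) established this property for cross validation. They asked only Hölder continuity of $K$, $m$ and $f$, but their condition (A.4) bounds every conditional moment of $Y$. They noted that a finite number of moments is enough, without specifying it. Since the leading terms of the loss involve the errors only through $\sigma^2$, one might expect any order above two to be enough. We show that this is false, and that no single finite order covers their theorem. The exact order is determined by the Hölder exponents and the upper end of $H_n$.

Several earlier results use finitely many moments. Wong (1983) proved consistency of cross validation with four moments and an equally spaced design. Li (1987) and Andrews (1991) proved optimality in probability over discrete families of linear estimators, under sufficient conditions that tie the moment order to the risks in the family. Han and Wellner (2019) and Kuchibhotla and Patra (2022) related the rate of least squares over a function class to the moments of the errors. The latter authors emphasize local envelopes, and our sufficiency proof also rests on an envelope.

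The closest lower bound known to us is in Section 5.2.1 of Mitchell and van de Geer (2008). There, least squares selection is misled by a list of spikes, one of which sits on a large error. We borrow that mechanism. Their list, however, is chosen freely for each $n$. Here the distribution and the kernel are fixed, and the only freedom is the scalar $h$. Our task is to find how tall and narrow a moving spike the bias of a kernel estimator can contain.

Section 2 gives the sufficient condition, and Section 3 gives examples showing that it is sharp. Section 4 treats the trimmed rule. Proofs occupy Sections 5–11. The letters $c$ and $C$ denote positive constants whose values may change.

## 2. A sufficient number of moments

Define the dilation $U_\Delta K(u)=e^{-d\Delta}K(e^{-\Delta}u)$. The assumptions are as follows.

**(B.1)** For some $C_0,\delta>0$, $H_n$ is a closed subinterval of $[C_0^{-1}n^{\delta-1/d},\,C_0n^{-\delta}]$.

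**(B.2)** $K$ is Hölder continuous, has compact support and integrates to one. For some $\xi>0$ and some integer $r\ge1$,
$$\int|(U_\Delta-I)^rK|\le C\Delta^\xi,\qquad 0<\Delta\le1.$$

**(B.3)** $m$ and $f$ are Hölder continuous of order $\alpha\in(0,1]$.

**(B.4)** $\sup_xE[|\varepsilon|^p\mid X=x]<\infty$, where $p>2$.

**(B.5)** $\inf_Sf>0$ and $\int\sigma^2w>0$.

Set $s=\alpha+\xi$ and
$$p^*(\delta)=\frac{2s+1}{s+\delta(\alpha+d+ds)}.$$
As $\delta\downarrow0$, this increases strictly to $2+1/s$.

**THEOREM 1.** *Assume (B.1)–(B.5). If $p>p^*(\delta)$, then cross validation is asymptotically optimal for $d_A$, $d_I$ and $d_C$. If $\varepsilon$ is independent of $X$, it is enough that $p\ge p^*(\delta)$.*

Condition (B.1) is the bandwidth condition of Härdle and Marron. Compact support of $K$ is one of the alternatives they mention to compact support of $f$. The second part of (B.5) excludes noiseless models.

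A compactly supported kernel that is Hölder of order $\xi\le1$ satisfies (B.2) with $r=1$. The usual kernels satisfy it with a larger $\xi$. Call $K(u)=\prod_iK_1(u_i)$ a *polynomial kernel of index* $\xi\in\{2,3,\dots\}$ if $K_1$ integrates to one, vanishes outside $[-1,1]$, and equals on $[-1,1]$ an even polynomial with a zero of exact multiplicity $\xi-1$ at $1$. The Epanechnikov, biweight and triweight kernels have indices 2, 3 and 4.

Such a kernel satisfies (B.2) with $r=\xi$. Indeed, for a unit vector $u_0$, the operator $U_\Delta$ acts by translation on $\theta\mapsto e^{d\theta}K(e^\theta u_0)$. The $\xi$th distributional derivative of this function is a measure whose total variation is bounded uniformly in $u_0$. Integration in polar coordinates gives the bound.

## 3. Sharpness

Say that the errors have *tail index* $p$ if $\varepsilon$ is independent of $X$, has mean zero, and
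$$cy^{-p}\le P(\varepsilon>y)\le P(|\varepsilon|>y)\le Cy^{-p},\qquad y\ge1.$$
Student's distribution with $p$ degrees of freedom is an example.

For each $\xi\in(0,1]$, Section 10 constructs an even probability density $K_1$, supported in $[-1,1]$ and Hölder of order $\xi$. We call its $d$-fold product the *chirp kernel of index* $\xi$.

**THEOREM 2.** *Let $K$ be a polynomial or chirp kernel of index $\xi$. Let $\alpha\in(0,1]$, $0<\delta<1/(2d)$ and $H_n=[n^{\delta-1/d},n^{-\delta}]$, and let the errors have tail index $p>2$. In each case below there are compactly supported $m$ and $f$, and a weight $w$, satisfying (B.3) and (B.5), with the following property. For some $\gamma'>0$ and some nonrandom sequence $n_k\to\infty$, almost surely,*
$$\frac{d_\bullet(\hat h)}{\inf_{H_n}d_\bullet(h)}\ge n^{\gamma'}\qquad\text{for } n=n_k \text{ and all large }k.$$

*(a) $p<p^*(\delta)$. Here $w$ is the indicator of a compact set with nonempty interior, and $f$ is constant near that set.*

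*(b) $p<p^*(\delta/(1-\delta))$. Here $w$ is the indicator of $[0,1]^d$, and $f$ is constant near this cube.*

*(c) $K$ is polynomial, $\int u^jK_1(u)\,du=0$ for $1\le j\le1/\delta$, and*
$$p<\frac{2s+1}{s+\delta(1+\alpha+d+ds)}.$$
*Here $w$ is the indicator of $[0,1]^d$, and $m(x)=x_1$ near this cube.*

Thus optimality fails even in probability. Errors of tail index $p'$ satisfy (B.4) for every $p\in(2,p')$, so the two theorems have the following consequence.

**COROLLARY.** *Fix $d$, $p>2$ and $\alpha,\xi\in(0,1]$. Consider all compactly supported kernels that are Hölder of order $\xi$, and all models satisfying (B.3)–(B.5). Cross validation is asymptotically optimal for all of them, over every range allowed by (B.1), if and only if*
$$p\ge2+\frac1{\alpha+\xi}.$$
*The same equivalence holds for any single polynomial kernel, with $\xi$ its index. For fixed $\delta<1/(2d)$ and errors independent of $X$, the condition in either setting becomes $p\ge p^*(\delta)$.*

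For Lipschitz $m$ and $f$, the Epanechnikov kernel therefore needs $7/3$ moments, and the class of Lipschitz kernels needs $5/2$. When $\alpha=\xi=1/4$, four are needed. These numbers do not depend on the dimension.

A heuristic explains the exponent. Roughness in $m$ or $f$ can interact with roughness in $K$ to produce spikes in the bias. The spikes have height about $\lambda^{-s}$, cover a fraction $1/\lambda$ of the space, and move with $h$. Their cost in squared error is $\lambda^{-2s-1}$, which is negligible when $\lambda^{2s+1}=n$. Steering one of them onto an error of size $n^{1/p}$ lowers $CV$ by $n^{1/p-1}\lambda^{-s}$. This exceeds $1/n$ precisely when $p<2+1/s$.

In (a) and (b) the roughness lies in $m$, just outside $S$. Case (c) shows that the boundary of $S$ is not the cause. There $m$ is linear, and for $d=1$ the density constructed is smooth outside $[1/2,3/4]$.

The examples use bandwidths that are large and still have small bias. For the Epanechnikov kernel and $d=1$, case (a) requires $\delta<1/(4\alpha+6)$. With rough kernels, ordinary ranges are affected: for $d=1$, $p^*(1/5)\to5$ as $\alpha,\xi\to0$. We do not treat $p\le2$, kernels of unbounded support, or the endpoint $p=p^*(\delta)$ with errors that depend on $X$.

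## 4. A trimmed rule

The threshold can be avoided by changing the criterion. For $h,h'\in H_n$, discard the $\lceil\log n\rceil$ largest and the $\lceil\log n\rceil$ smallest of the differences $Q_j(h)-Q_j(h')$. Let $D(h,h')$ be $n^{-1}$ times the sum of the rest. Choose $\tilde h\in H_n$ to minimize $\max_{h'\in H_n}D(h,h')$.

This is the trimmed min–max construction of Oliveira and Resende (2023), applied to leave-one-out residuals. Lecué and Lerasle (2020) used medians of means in the same way.

**THEOREM 3.** *Under (B.1)–(B.5), with any $p>2$, the rule $\tilde h$ is asymptotically optimal for $d_A$, $d_I$ and $d_C$.*

## 5. Proof of Theorem 1

For $x\in S$ define
$$\beta_h(x)=\int K(u)[m(x-hu)-m(x)]f(x-hu)\,du,\qquad b_h(x)=\frac{\beta_h(x)}{(K_h*f)(x)}.$$
We have $|\beta_h|\le Ch^\alpha$, and $K_h*f\to f$ uniformly as $h\to0$. With $v=\int K^2\int\sigma^2w>0$, put
$$R(h)=\|b_h\|^2+\frac v{nh^d},\qquad T(h)=n^{-1}\sum_{j=1}^n\varepsilon_jb_h(X_j)w(X_j),$$
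and let $CV_0=n^{-1}\sum_j\varepsilon_j^2w(X_j)$. The first lemma shows that, once $p>2$, only $T$ can cause trouble.

**LEMMA 1.** *Under (B.1)–(B.5), almost surely and uniformly over $H_n$,*
$$d_\bullet(h)=(1+o(1))R(h),\qquad CV(h)-CV_0=(1+o(1))R(h)-2T(h).$$

The second says that $T$ is governed by a bounded number of its summands. Write
$$\zeta_j(h)=\frac{\varepsilon_jb_h(X_j)w(X_j)}{nR(h)}.$$

**LEMMA 2.** *Under (B.1)–(B.5) there is a constant $L$ such that, almost surely for all large $n$, each $h\in H_n$ has a set $J_h$ of at most $L$ indices with*
$$\max_{j\notin J_h}|\zeta_j(h)|+\Big|\sum_{j\notin J_h}\zeta_j(h)\Big|\le n^{-\delta d/5}.$$

The third controls single summands through the envelope
$$G_n(x)=\sup_{0<h\le C_0n^{-\delta}}\frac{w(x)|\beta_h(x)|}{n\|\beta_h\|^2+h^{-d}},$$
taken to be zero off $S$. Let $q=2+1/s$ and $p^*=p^*(\delta)$, so that $p^*<q$.

**LEMMA 3.** *Under (B.2) and (B.3), $P(G_n(X)>y)\le C(n^{1/p^*}y)^{-q}$ for all $y>0$ and $n\ge1$.*

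These lemmas are proved in Sections 6, 7 and 8. We claim that, for every $\eta>0$,
$$\sum_nP\big(|\varepsilon|G_n(X)>\eta\big)<\infty.\tag{5.1}$$
If $p>p^*$, choose $p'$ with $p^*<p'<\min(p,q)$. Integrating the bound in Lemma 3 gives $EG_n(X)^{p'}\le Cn^{-p'/p^*}$. Markov's inequality conditional on $X$ then gives (5.1). If $\varepsilon$ is independent of $X$ and $p\ge p^*$, condition on $\varepsilon$ instead. Since $q>p^*$, the sum is at most
$$CE\sum_n\min\{1,|\varepsilon|^qn^{-q/p^*}\}\le CE|\varepsilon|^{p^*}<\infty.$$

By (5.1) and the Borel–Cantelli lemma, $|\varepsilon_j|G_j(X_j)\to0$ almost surely. The functions $G_n$ decrease with $n$ and tend to zero uniformly. Hence $\max_{j\le n}|\varepsilon_j|G_n(X_j)\to0$ almost surely.

For large $n$ we have $|\zeta_j(h)|\le C|\varepsilon_j|G_n(X_j)$, so Lemma 2 gives $\sup_{H_n}|T|/R\to0$. By Lemma 1, both $CV-CV_0$ and $d_\bullet$ equal $(1+o(1))R$ uniformly. The theorem follows. $\square$

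## 6. Proof of Lemma 1

Say that a bound holds *with overwhelming probability* if it fails with probability at most $C\exp(-c\log^2n)$, uniformly in its parameters. Suppose martingale differences $Z_i$ are bounded by $M$ and their conditional variances sum to at most $V^2$, with $M$ and $V$ nonrandom. The inequality of Bernstein and Freedman (1975) states that
$$P\Big(\Big|\sum Z_i\Big|>y\Big)\le2\exp\{-y^2/(2V^2+2My)\}.$$
So, with overwhelming probability,
$$\Big|\sum Z_i\Big|\le(V+M)\log^2n.\tag{6.1}$$

As in Härdle and Marron (1985), uniformity comes from a grid. When the denominators are bounded below and $\max_{i\le n}|\varepsilon_i|\le n$, the sums below are Hölder continuous in $h\in H_n$, with a fixed exponent and constants at most $n^C$. The kernel sums are likewise Hölder in $x\in S$. Also $R\ge c/n$. It therefore suffices to prove each bound on a grid of polynomial size and apply the Borel–Cantelli lemma.

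*The design.* Let $\nu=nh^d\ge cn^{\delta d}$. Apply (6.1) to $K$, and to a compactly supported Lipschitz majorant of the indicator of a ball. Almost surely, uniformly in $x\in S$ and $h\in H_n$, and for any fixed $C_1$,
$$n^{-1}\sum_iK_h(x-X_i)=f(x)+o(1),\qquad \#\{i:|X_i-x|\le C_1h\}=O(\nu).$$

Let $\bar d_A$ be $d_A$ with $\hat m_{h,j}(X_j)$ in place of $\hat m_h(X_j)$. Each of $d_I$, $d_A$ and $\bar d_A$ has the form
$$\int\Big[B(x)+\sum_iW_i(x)\varepsilon_i\Big]^2\pi(dx),\qquad B(x)=\sum_iW_i(x)m(X_i)-m(x).\tag{6.2}$$
For $d_I$, $\pi(dx)=wf\,dx$. For the other two, $\pi$ puts mass $w(X_j)/n$ at $X_j$. The $W_i$ are the Nadaraya–Watson weights, taken in leave-one-out form for $\bar d_A$. In all three cases, for large $n$,
$$|W_i(x)|\le\frac C\nu1_{\{|x-X_i|\le Ch\}},\qquad\sum_i|W_i(x)|\le C,\qquad\int|W_i|\,d\pi\le\frac Cn.\tag{6.3}$$

The variables $K_h(x-X_i)[m(X_i)-m(x)-b_h(x)]$ have mean zero, are bounded by $Ch^{\alpha-d}$, and have variance at most $Ch^{2\alpha-d}$. Omitting one of them changes their average by $O(h^\alpha/\nu)$. So (6.1) gives, in all three cases,
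$$|B(x)-b_h(x)|\le Ch^\alpha\nu^{-1/2}\log^2n.\tag{6.4}$$
The same argument applied to $K((x-X_i)/h)^2\sigma^2(X_i)$ gives
$$\nu\sum_iW_i(x)^2\sigma^2(X_i)=\frac{v_h(x)}{f(x)^2}+o(1),\qquad v_h(x)=\int K(u)^2(\sigma^2f)(x-hu)\,du.$$

Continuity of translation in $L^1$ shows that $\int v_hw/f\to v$. For the empirical $\pi$, two more applications of (6.1) give $\int v_hf^{-2}d\pi\to v$ and
$$\Big|\int b_h^2\,d\pi-\|b_h\|^2\Big|\le C\big(n^{-1/2}\|b_h\|+n^{-1}\big)\log^2n=o(R).$$
The right side of (6.4) is $o(R^{1/2})$. Consequently, in all three cases,
$$\int B^2d\pi+\sum_i\sigma^2(X_i)\int W_i^2\,d\pi=(1+o(1))R.\tag{6.5}$$
This proves the assertion for $d_C$. From now on we condition on a design sequence with these properties.

*Linear and quadratic forms.* Put $t=n^{1/p}$ and $\varepsilon_i'=\varepsilon_i1_{\{|\varepsilon_i|\le t\}}$. Since $E|\varepsilon|^p<\infty$, almost surely $\varepsilon_i'=\varepsilon_i$ for all $i\le n$ once $n$ is large. The conditional means $\mu_i$ of the $\varepsilon_i'$ satisfy $|\mu_i|\le Ct/n$, so $\sum\mu_i^2\le C$. For coefficients that depend only on the design, (6.1) gives, with overwhelming probability,
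$$\Big|\sum_ic_i\varepsilon_i'\Big|\le C\Big[\Big(\sum_ic_i^2\Big)^{1/2}+t\max_i|c_i|\Big]\log^2n.\tag{6.6}$$

Next suppose that $|a_{ij}|\le C/n$ and $\sum_{i,j}a_{ij}^2\le Cn^{-\delta d}$. Let $\gamma_0=\min(\delta d,1-2/p)$. We claim that, with overwhelming probability,
$$\Big|\sum_{i,j}a_{ij}\varepsilon_i'\varepsilon_j'-\sum_ia_{ii}\sigma^2(X_i)\Big|\le Cn^{-\gamma_0/2}\log^4n.\tag{6.7}$$
The diagonal terms are bounded by $Ct^2/n$ and have total variance at most $Ct^2/n$. Their total mean is within $Ct^{2-p}=Ct^2/n$ of $\sum a_{ii}\sigma^2(X_i)$. Since $t^2/n\le n^{-\gamma_0}$, (6.1) handles the diagonal.

The off-diagonal part is $\sum_j\varepsilon_j'L_j$, where $L_j=\sum_{i<j}(a_{ij}+a_{ji})\varepsilon_i'$. By (6.6), with overwhelming probability, for every $j$,
$$|L_j|\le l_j:=C\Big[\Big(\sum_{i<j}(a_{ij}+a_{ji})^2\Big)^{1/2}+\frac tn\Big]\log^2n.$$
Both $(\sum l_j^2)^{1/2}$ and $t\max l_j$ are at most $Cn^{-\gamma_0/2}\log^2n$. Apply (6.1) to the martingale differences $(\varepsilon_j'-\mu_j)L_j1_{\{|L_j|\le l_j\}}$, and bound $\sum|\mu_j|l_j$ by the Cauchy–Schwarz inequality. This proves (6.7).

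*The losses.* Expand the square in (6.2). The linear term is $2\sum c_i\varepsilon_i$ with $c_i=\int BW_i\,d\pi$. By (6.3), (6.5) and the Cauchy–Schwarz inequality,
$$\sum_ic_i^2\le\sum_i\int|W_i|\,d\pi\int B^2|W_i|\,d\pi\le\frac{CR}n,\qquad\max_ic_i^2\le\frac{CR}{n\nu}.$$
By (6.6), this term is at most $C(R/\nu)^{1/2}(h^{d/2}+tn^{-1/2})\log^2n=o(R)$.

For the quadratic term take $a_{ij}=\nu\int W_iW_j\,d\pi$. These coefficients are $O(1/n)$, and at most $Cn\nu$ of them are nonzero. Thus $\sum a_{ij}^2\le Ch^d$, and (6.7) applies. With (6.5), this shows that $d_I$, $d_A$ and $\bar d_A$ all equal $(1+o(1))R$.

*The criterion.* With the leave-one-out weights,
$$CV-CV_0=\bar d_A-2T-\frac2n\sum_jw(X_j)(B-b_h)(X_j)\varepsilon_j-\frac2n\sum_{i\ne j}w(X_j)W_i(X_j)\varepsilon_i\varepsilon_j.$$
By (6.4) and (6.6), the third term is $O((n\nu)^{-1/2}\log^4n)=o(1/\nu)$. The fourth is $o(1/\nu)$ by (6.7) with $a_{ij}=\nu w(X_j)W_i(X_j)/n$, whose diagonal vanishes. $\square$

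## 7. Proof of Lemma 2

For fixed $h$, the $\zeta_j(h)$ are independent and centered, and
$$\sum_jE\zeta_j(h)^2\le\frac{Cn\|b_h\|^2}{(nR)^2}\le\frac C{nR}\le Cn^{-\delta d}.$$
We use the truncation method of Fuk and Nagaev (1971). Put $\theta=n^{-\delta d/4}$ and $J_h=\{j:|\zeta_j(h)|>\theta\}$. Then
$$P(\#J_h\ge L)\le\Big(\sum_jP(|\zeta_j(h)|>\theta)\Big)^L\le(Cn^{-\delta d/2})^L.$$
The mean of $\sum_{j\notin J_h}\zeta_j(h)$ is at most $Cn^{-\delta d}/\theta$ in absolute value. By (6.1), this sum is $O(\theta\log^2n)$ with overwhelming probability.

Choose a grid in $H_n$ of polynomial size, so fine that moving to the nearest grid point changes each $\zeta_j$ by at most $n^{-2}$ when $\max_{j\le n}|\varepsilon_j|\le n$. Then choose $L$ so that the failure probabilities are summable over the grid and over $n$. For $h$ off the grid, use the set belonging to the nearest grid point. $\square$

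## 8. Proof of Lemma 3

We first show that the smoothness of $K$ and that of the model add when the bias is viewed as a function of $\log h$. Fix $x\in S$ and $a\le C_0$. Put
$$F(z)=[m(x-z)-m(x)]f(x-z),\qquad\phi_x(\theta)=\beta_{e^\theta}(x)=\int K(u)F(e^\theta u)\,du.$$
A shift of $\theta$ by $\Delta$ can be carried out either on $F$ or by applying $U_\Delta$ to $K$. So the difference of $\phi_x$ of order $r+1$ and step $\Delta$ equals
$$\int(U_\Delta-I)^rK(u)\,[F(e^{\theta+\Delta}u)-F(e^\theta u)]\,du.$$
For $e^\theta\le a$ and $\Delta\le1$, this is at most $Ca^\alpha\Delta^s$ in absolute value, uniformly in $x$.

Whitney (1957) proved that a continuous function on a compact interval can be approximated uniformly by a polynomial of degree at most $r$, with error at most $C_r$ times its largest difference of order $r+1$ in that interval. Hence, on any interval $J\subset[\log(a/2),\log a]$, the function $\phi_x$ is within $Ca^\alpha|J|^s$ of such a polynomial.

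Let $\Theta\subset J$ be compact and nonempty. There are at most $r+1$ points $\theta_i\in\Theta$, not depending on $x$, such that
$$\sup_{\theta\in\Theta}|\phi_x(\theta)|\le\sum_i|\phi_x(\theta_i)|+C_2a^\alpha|J|^s.\tag{8.1}$$
This is trivial if $\Theta$ has at most $r+1$ points. Otherwise choose $r+1$ points of $\Theta$ that maximize the absolute Vandermonde determinant. Their Lagrange polynomials are bounded by one on $\Theta$. Interpolating the approximating polynomial at these points gives (8.1).

Now restrict the supremum in $G_n$ to $h\in[a/2,a]$. The restricted supremum is at most $Ca^{\alpha+d}$, so we may assume $a^{\alpha+d}/y\ge c$. Divide $[\log(a/2),\log a]$ into
$$N\le C(a^{\alpha+d}/y)^{1/s}$$
closed intervals $J$, each satisfying $C_2a^\alpha|J|^s\sup w\le ya^{-d}/2$. For $l=0,1,\dots$ let
$$\Theta_{J,l}=\{\theta\in J:\ 2^la^{-d}\le n\|\beta_{e^\theta}\|^2+a^{-d}\le2^{l+1}a^{-d}\}.$$
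These compact sets cover $J$.

Suppose the ratio defining $G_n(x)$ exceeds $y$ at some $h$ with $\log h\in\Theta_{J,l}$. Then $w(x)|\beta_h(x)|>2^lya^{-d}$. By (8.1), $w(x)|\phi_x(\theta_i)|\ge c2^lya^{-d}$ at one of the points chosen for $\Theta_{J,l}$. That point itself lies in $\Theta_{J,l}$. So Chebyshev's inequality bounds the probability of this event, for $x=X$, by
$$C\,\frac{2^la^{-d}/n}{(2^lya^{-d})^2}=\frac{C2^{-l}a^d}{ny^2}.$$

Summing over $i$, $l$ and $J$ gives $Cn^{-1}a^\kappa y^{-q}$, where $\kappa=d+(\alpha+d)/s$. Summing over $a=2^{-j}C_0n^{-\delta}$, $j\ge0$, gives $Cn^{-1-\delta\kappa}y^{-q}$. Finally, $1+\delta\kappa=q/p^*$. $\square$

## 9. Proof of Theorem 2

Let $\iota=1$ in case (c) and $\iota=0$ otherwise, and put $M(u)=(-u)^\iota K_1(u)$. The moving spike is supplied by the next lemma, which is proved in Section 10.

**LEMMA 4.** *There is an unbounded set $\Lambda\subset[2,\infty)$ with the following property. For $\lambda\in\Lambda$ there are numbers $\eta_\lambda=\lambda^{-\xi+o(1)}$ and smooth functions $g_\lambda$, supported in $[-1,0]$ with $|g_\lambda|\le1$ and $|g_\lambda'|\le C\lambda$, such that*
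$$\Phi_{\lambda,\rho}(x)=\rho^{\iota-1}\int M\Big(\frac{x-y}\rho\Big)g_\lambda(y)\,dy$$
*satisfies, for all $\rho\ge1$,*
$$\sup|\Phi_{\lambda,\rho}|\le C\eta_\lambda/\rho,\qquad\int\Phi_{\lambda,\rho}^2\le C\eta_\lambda^2/\lambda.$$
*Moreover, there are a Borel set $\Gamma_\lambda\subset[1,2]$ of measure at least $c$ and a continuous map $\rho_\lambda:\Gamma_\lambda\to[1,8]$ such that*
$$\Phi_{\lambda,\rho_\lambda(x)}(x)\ge c\eta_\lambda,\qquad x\in\Gamma_\lambda.$$
*For polynomial kernels, $\int g_\lambda=0$.*

*The exponents.* Let $\alpha'=\alpha+\iota$. Let $\delta_0=\delta$ in case (b) and $\delta_0=0$ otherwise. In all three cases the hypothesis on $p$ reads
$$(1-\delta_0)(2s+1)/p>s(1-\delta_0)+\delta(\alpha'+d+ds).\tag{9.1}$$
Since $p>2$, this implies $1-\delta_0>2\delta(\alpha'+d+ds)$. Therefore
$$\ell=\frac{1-\delta_0-\delta(2\alpha'+d)}{2s+1}>0.$$
In terms of $\ell$, (9.1) says that $(1-\delta_0)/p>\delta(\alpha'+d)+s\ell$. Fix $\gamma\in(0,1/d-2\delta)$ so small that
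$$(1-\delta_0-\gamma)/p>(\delta+\gamma)(\alpha'+d)+s\ell.\tag{9.2}$$

*The models.* Choose $\lambda_k\in\Lambda$ increasing rapidly, as specified below, and set
$$n_k=\lceil\lambda_k^{1/\ell}\rceil,\qquad\bar h_k=n_k^{-\delta},\qquad a_k=n_k^{-\gamma}\bar h_k.$$
Then $[a_k,\bar h_k]\subset H_{n_k}$. In case (b) let $Z_k=\{-a_k\}$. In cases (a) and (c), let $Z_k$ be a longest arithmetic progression of step $10\bar h_k$ in the middle half of the interval $(\frac12+2^{-k-2},\frac12+2^{-k-1})$. Define
$$\psi_k(y)=2^{-k}\Big(\frac{a_k}{\lambda_k}\Big)^\alpha\sum_{z\in Z_k}g_{\lambda_k}\Big(\frac{y-z}{a_k}\Big),\qquad\psi=\sum_{k\ge1}\psi_k.$$
The bounds on $g_\lambda$ and $g_\lambda'$ show that $\psi_k$ has $\alpha$-Hölder constant at most $C2^{-k}$. So $\psi$ is Hölder of order $\alpha$.

Choose the $\lambda_k$ successively so that $n_k\ge\exp(2^k)$ and $\bar h_k\le2^{-k}/1000$, and, for $k\ge2$,
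$$\bar h_k<a_{k-1},\qquad\sup|\psi_k|\le2^{-k}/n_{k-1}.$$
In case (c), require also that, for $y\in[0,1]$ and $h\le\bar h_k$,
$$\Big|h\int M(u)\Big(1+\sum_{j<k}\psi_j\Big)(y-hu)\,du\Big|\le1/n_k.\tag{9.3}$$
This is possible because the function in parentheses is smooth and already fixed. By the vanishing moments, the left side is $O(h^{\lfloor1/\delta\rfloor+1})$, and $\delta(\lfloor1/\delta\rfloor+1)>1$.

Let $f_0$ be a smooth, compactly supported density equal to a constant $c_0>0$ on $[-3,3]^d$. Let $\chi(x)=\prod_i\chi_1(x_i)$, where $\chi_1$ is smooth and $1_{[-2,2]}\le\chi_1\le1_{[-3,3]}$. In each case take $w=1_S$.

- In case (a), take $f=f_0$ and $m(x)=\chi(x)\psi(x_1)$. Let $S$ be the closure of the set of $x\in[0,1]^d$ with $x_1\in[z+a_k,z+2a_k]$ for some $k$ and some $z\in Z_k$.
- In case (b), define $f$ and $m$ by the same formulas, and take $S=[0,1]^d$.
- In case (c), take $f(x)=f_0(x)+c_0\chi(x)\psi(x_1)$, $m(x)=x_1\chi(x)$ and $S=[0,1]^d$. Here $f$ is a density because $|\psi|\le1/2$ and $\int\psi=0$.

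Conditions (B.3) and (B.5) hold. Condition (B.4) holds for any order in $(2,p)$, so Lemmas 1 and 2 apply.

*The bias.* Take $n=n_k$ large and drop the subscript $k$. For $x\in S$ and $h\in[a,\bar h]$,
$$\beta_h(x)=c_02^{-k}a^{\alpha'}\lambda^{-\alpha}\sum_{z\in Z}\Phi_{\lambda,h/a}\Big(\frac{x_1-z}a\Big)+O(1/n).\tag{9.4}$$
The displayed sum is the contribution of $\psi_k$. The $\psi_j$ with $j>k$ contribute $O(1/n)$. In cases (a) and (b), the support of each $\psi_j$ is at distance at least $a_j$ from the first coordinates of points of $S$. Thus $m=0$ on $S$, and the $\psi_j$ with $j<k$ contribute nothing. In case (c), those terms and the constant part of $f$ are covered by (9.3).

Put
$$A=2^{-k}a^{\alpha'}\lambda^{-\alpha}\eta_\lambda=n^{-\alpha'(\delta+\gamma)-s\ell+o(1)},\qquad V=a\,\#Z=n^{-\delta_0-\gamma+o(1)}.$$
By the definition of $\ell$, $A^2V/\lambda=o(1/(n\bar h^d))$. The summands in (9.4) have disjoint supports. On $S$ they vanish outside
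$$\Gamma'=\{x\in S:\operatorname{dist}(x_1,Z)\le2\bar h\},$$
and $P(X\in\Gamma')\le Cn^\gamma V$. Since $K_h*f$ lies between two positive constants on $S$, Lemma 4 gives, for $h\in[a,\bar h]$,
$$\|b_h\|^2\le\frac C{n\bar h^d},\qquad|b_h|\le CA\,\frac ah\,1_{\Gamma'}+\frac Cn\quad\text{on }S.\tag{9.5}$$

Define
$$\tau=(nV/\log n)^{1/p},\qquad\tau'=(n^{1+\gamma}V\log n)^{1/p}.$$
By (9.2), and because $p>2$,
$$\tau Aa^d\to\infty,\qquad\tau'n^{-\gamma/2}=o(\tau).\tag{9.6}$$
In particular, $1/n=o(A)$.

Let $\Gamma$ be the set of $x\in[0,1]^d$ with $(x_1-z)/a\in\Gamma_\lambda$ for some $z\in Z$. Then $\Gamma\subset S$ and $cV\le P(X\in\Gamma)\le CV$. For $x\in\Gamma$ put $h(x)=a\rho_\lambda((x_1-z)/a)$, which lies in $[a,8a]\subset[a,\bar h]$. By (9.4),
$$b_{h(x)}(x)\ge cA,\qquad x\in\Gamma.\tag{9.7}$$

*The selected bandwidth.* Call $j\le n$ *marked* if $X_j\in\Gamma$ and $\varepsilon_j>\tau$. Almost surely, the following hold for all large $k$.

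1. A marked index exists. The failure probability is at most $\exp(-c\log n)$.
2. Every $j\le n$ with $X_j\in\Gamma'$ has $|\varepsilon_j|\le\tau'$. The failure probability is at most $C/\log n$.
3. Every marked $j$ satisfies
$$\Big|\sum_{i\ne j}\varepsilon_ib_{h(X_j)}(X_i)w(X_i)\Big|\le\bar h^{-d}.$$
Given observation $j$, this sum is centered, and its variance is at most $C\bar h^{-d}$ by (9.5). The expected number of marked indices is $O(\log n)$. So the failure probability is at most $C\bar h^d\log n$.

All three bounds are summable along $n_k$. Also $\max_{j\le n}|\varepsilon_j|\le n$ eventually.

Let $j$ be marked and put $h^*=h(X_j)$. By (9.7) and statement 3, $nT(h^*)\ge c\tau A-\bar h^{-d}$. By (9.5), $nR(h^*)\le Ca^{-d}$. Lemma 1 and (9.6) now give
$$n[CV(h^*)-CV_0]\le-c\tau A.\tag{9.8}$$

Next let $h\in[n^{\gamma/2}a,\bar h]$. By (9.5), (9.6) and statement 2,
$$\max_i|\varepsilon_ib_h(X_i)w(X_i)|\le C\tau'An^{-\gamma/2}+C=o(\tau A).$$
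Lemma 2 gives $n|T(h)|\le o(nR(h))+o(\tau A)$. Hence, uniformly over these $h$,
$$n[CV(h)-CV_0]\ge-o(\tau A).$$

Comparison with (9.8) shows that $\hat h<n^{\gamma/2}a=n^{-\gamma/2}\bar h$. Thus $R(\hat h)\ge vn^{\gamma d/2}/(n\bar h^d)$, whereas $R(\bar h)\le C/(n\bar h^d)$ by (9.5). Lemma 1 yields the theorem with $\gamma'=\gamma/4$. $\square$

## 10. Proof of Lemma 4

*Polynomial kernels.* On $[-1,1]$ we have $M(u)=(1-u)^{\xi-1}P(u)$ for a polynomial $P$ with $P(1)\ne0$, and $|M(u)|\le C(1-|u|)^{\xi-1}$. Take a smooth $g\not\equiv0$, supported in $[-1,0]$ with $|g|\le1$, that is orthogonal to all polynomials of degree at most $\deg M$. A multiple of a high derivative of a bump function will do. Put $g_\lambda(y)=g(\lambda y)$ and $\eta_\lambda=\lambda^{-\xi}$.

By orthogonality, $\Phi_{\lambda,\rho}(x)=0$ unless $[x,x+1/\lambda]$ contains $\rho$ or $-\rho$. Such $x$ form a set of measure at most $2/\lambda$. On this set,
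$$|\Phi_{\lambda,\rho}|\le C\rho^\iota(\lambda\rho)^{-\xi}\le C\eta_\lambda/\rho.$$
This gives both upper bounds.

The function $I(z)=\int(y-z)_+^{\xi-1}g(y)\,dy$ has a nonzero multiple of $g$ as its $\xi$th derivative. So $I(z_0)\ne0$ for some $z_0\in(-1,0)$. Changing the sign of $g$ if necessary, assume $P(1)I(z_0)>0$. For $x\in\Gamma_\lambda=[1,2]$, take $\rho=\rho_\lambda(x)=x-z_0/\lambda\in[1,3]$. Then
$$\Phi_{\lambda,\rho}(x)=\rho^\iota(\lambda\rho)^{-\xi}\big[P(1)I(z_0)+O(1/\lambda)\big].$$
This is at least $c\eta_\lambda$ for all large $\lambda$.

*Chirp kernels.* Here $\iota=0$. We use an oscillation with logarithmic phase, which a dilation changes only by a phase shift. This device is familiar from radar and sonar; see Kroszczyński (1969).

Let $k_0$ be a smooth even density, supported in $[-1,1]$ and positive on $(-1,1)$. Let $\varphi$ be smooth, with values in $[0,1]$, equal to one on $[5/16,1/2]$, and compactly supported in $(1/4,3/4)$. Define
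$$k_l(u)=2^{-l}\omega_l^{-\xi}\varphi(|u|)\cos\big(\omega_l\log(|u|-\tfrac14)\big),\qquad l\ge1,$$
with $k_l(u)=0$ where $\varphi(|u|)=0$. Choose increasing frequencies with $\omega_1^{-\xi}\le\frac12\min_{[1/4,3/4]}k_0$ and
$$\omega_l\ge\exp(2^l),\qquad\omega_l\ge\Big\|\sum_{0\le j<l}k_j\Big\|_{C^3},\qquad\omega_{l+1}^{-\xi}\le\omega_l^{-2}.$$
Then $\sum_{l\ge0}k_l$ lies between $k_0/2$ and $3k_0/2$. It is Hölder of order $\xi$, because the Hölder constant of $k_l$ is at most $C2^{-l}$. Let $K_1=c_1\sum_{l\ge0}k_l$, where $c_1$ makes the integral one.

Take a smooth $\varphi_1\not\equiv0$ with values in $[0,1]$ and support in $[-1,-1/2]$. For $\lambda=\omega_l$ put
$$g_\lambda(y)=\varphi_1(y)\cos(\lambda\log|y|),\qquad\eta_\lambda=2^{-l}\lambda^{-\xi}.$$
Then $\eta_\lambda=\lambda^{-\xi+o(1)}$ and $\eta_\lambda\ge1/(\lambda\log\lambda)$.

The terms $k_j$ with $j>l$ contribute $O(\lambda^{-2}/\rho)$ to $\Phi_{\lambda,\rho}$, because their sum is bounded by $\lambda^{-2}$. The terms with $j<l$ contribute the same order, as one sees by substituting $y=-e^\theta$ and integrating by parts three times. Both contributions vanish outside $[-\rho-1,\rho]$, so their squared integrals are $O(\lambda^{-4})$. They are negligible in all three required estimates.

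The contribution of $k_l$ is at most $C\eta_\lambda/\rho$ in absolute value. For its squared integral we use van der Corput's lemma (Stein, 1993, Chapter VIII): an oscillatory integral with a fixed smooth, compactly supported amplitude is $O(\lambda^{-1/2})$ if the second derivative of its real phase is at least $\lambda$ in absolute value. The phases $\pm\lambda\log|y|-zy$ have this property on $[-1,-1/2]$ for every real $z$. So the Fourier transform of $g_\lambda$ is uniformly $O(\lambda^{-1/2})$. By Plancherel's identity, the squared integral is at most $C\eta_\lambda^2/\lambda$.

Finally, let $x\in[1,2]$ and $\rho=\rho_\lambda(x)=4x$. On the support of $\varphi_1$,
$$\frac{x-y}\rho=\frac14+\frac{|y|}{4x}\in\Big[\frac5{16},\frac12\Big].$$
The contribution of $k_l$ is therefore
$$\frac{c_1\eta_\lambda}{4x}\int\varphi_1(y)\cos\Big(\lambda\log\frac{|y|}{4x}\Big)\cos(\lambda\log|y|)\,dy=\frac{c_1\eta_\lambda}{8x}\Big[\cos(\lambda\log4x)\int\varphi_1+O(1/\lambda)\Big].$$
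Let $\Gamma_\lambda=\{x\in[1,2]:\cos(\lambda\log4x)\ge1/2\}$, whose measure tends to $1/3$. The lemma holds with $\Lambda$ consisting of all sufficiently large $\omega_l$. $\square$

## 11. Proof of Theorem 3

All bounds in this section hold almost surely for large $n$, uniformly over $H_n$. As in Section 6, let $t=n^{1/p}$ and $\nu=nh^d$. For $X_j\in S$ write
$$\hat m_{h,j}(X_j)-m(X_j)=b_h(X_j)+e_j.$$
By (6.3), (6.4) and (6.6), $|e_j|\le C(\nu^{-1/2}+t/\nu)\log^2n$. Since $|\varepsilon_j|\le t$, it follows that
$$Q_j(h)=\varepsilon_j^2w(X_j)-2nR(h)\zeta_j(h)+r_j(h),$$
where, for some $\gamma_1>0$,
$$|r_j(h)|\le C\big(1+t\nu^{-1/2}+t^2/\nu\big)\log^4n\le n^{1-\gamma_1}R(h).$$

Fix $h$ and $h'$. Put $J=J_h\cup J_{h'}$ and $R_+=R(h)+R(h')$. By Lemma 2 there is a $\gamma_2>0$ such that
$$|Q_j(h)-Q_j(h')|\le n^{1-\gamma_2}R_+,\qquad j\notin J.\tag{11.1}$$
Since $\#J\le2L$, Lemmas 1 and 2 and the bound on $r_j$ give
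$$n^{-1}\sum_{j\notin J}[Q_j(h)-Q_j(h')]=R(h)-R(h')+o(R_+).$$

Once $\log n>2L$, both this sum and the trimmed sum omit every difference that violates the bound in (11.1). Each omits only $O(\log n)$ other differences. Hence there is a sequence $\eta_n\to0$ with
$$|D(h,h')-R(h)+R(h')|\le\eta_n[R(h)+R(h')],\qquad h,h'\in H_n.$$

Let $h_0$ minimize $R$ over $H_n$. Then
$$(1-\eta_n)R(\tilde h)-(1+\eta_n)R(h_0)\le D(\tilde h,h_0)\le\max_{h'}D(h_0,h')\le2\eta_nR(h_0).$$
So $R(\tilde h)/R(h_0)\to1$, and Lemma 1 transfers this conclusion to $d_A$, $d_I$ and $d_C$. $\square$
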